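# LOWER BOUNDS FOR THE IDENTIFICATION OF LINEAR CONSTRAINTS BY TRUST REGION METHODS

Claude

*Autonomous unpublished manuscript*

Trust region methods whose steps retain the active constraints of the Cauchy point identify a nondegenerate active set in finitely many iterations. We show that this number can be exponential in the number of constraints, even for a quadratic whose Hessian is arbitrarily close to the identity. For each $q\ge 1$ we construct such a problem, with $6q$ linear constraints and a prescribed starting point, on which identification takes at least $3\cdot 2^q-1$ iterations and convergence is at best linear until then. The bound holds for all models, radii and Cauchy step lengths, and for all steps that retain these constraints. The margin of nondegeneracy is doubly exponentially small, as it must be, and the dependence on this margin is sharp. The bound extends to linearly independent constraints for descent methods with step lengths in a prescribed compact interval of positive numbers.

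*Key words:* Trust region, linear constraints, identification of active constraints, gradient projection, Newton's method, lower bounds, extended formulations.

## 1. Introduction

A trust region method for the problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:\langle c_j,x\rangle\ge\delta_j,\ j=1,\dots,m\},\tag{1.1}$$

can predict the optimal active constraints by means of the Cauchy point $x_k^C=P(x_k-\alpha_k\nabla f(x_k))$, where $P$ is the projection into $\Omega$. Burke, Moré and Toraldo (1990) proved that this prediction is eventually correct. In addition to sufficient decrease, they ask that the step $s_k$ satisfy

$$\mathcal A(x_k^C)\subset\mathcal A(x_k+s_k),\tag{1.2}$$

where $\mathcal A(x)$ is the set of constraints active at $x$. Their Theorem 7.2 covers Newton's method among others. It states that if the iterates converge to a nondegenerate point $x^*$, then $\mathcal A(x_k)=\mathcal A(x^*)$ from some index $k_0$ on. Their Theorem 7.5 deduces superlinear convergence. Neither result estimates $k_0$.

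We study $k_0$ in a very favorable situation: $f$ is a quadratic with

$$(1-\epsilon)I\preceq\nabla^2f\preceq I.\tag{1.3}$$

If $\epsilon=0$, a single projection with $\alpha_0=1$ solves (1.1). If $\epsilon$ is small, each such projection solves an almost exact copy of (1.1) over the whole feasible set, and may change any number of constraints. One might then expect a small bound on $k_0$ in terms of $m$ and $n$, at least for a good choice of steps. We show that for every $\epsilon>0$ there is no subexponential bound, for any choice of steps satisfying (1.2).

Section 2 defines *admissible* sequences. These include the iterates of every method that satisfies (1.2). The step lengths $\alpha_k>0$ are arbitrary, no decrease is required, and the choices may depend on knowledge of $x^*$.

Sections 3 and 4 contain the construction. In Section 3 we find a polytope in $\mathbb R^4$ with a long path of edges, from which a Cauchy step of any length reaches no further than the next edge. In Section 4 we represent this polytope with logarithmically many inequalities and show that the property survives.

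The main result is Theorem 5.1. For $\epsilon\in(0,\frac12]$, $q\ge1$ and $1\le K<3\cdot2^q$, it gives a nondegenerate problem satisfying (1.3), with $m=6q$ and $n=3q+2$, and a point $x_0$ from which every admissible sequence has

$$\mathcal A(x_k)\ne\mathcal A(x^*),\qquad \|x_k-x^*\|\ge\tfrac18\left(\frac{\epsilon}{240}\right)^k\|x_0-x^*\|,\qquad 0\le k<K.\tag{1.4}$$

Gradient projection with $\alpha_k=1$ already reduces the error by the factor $\epsilon$ at each iteration. Thus, for exponentially many iterations, Newton steps on the predicted face and optimal step lengths improve this factor by at most a constant.

Section 5 also gives upper bounds for $\epsilon<\frac13$. Let $\rho$ be the margin of nondegeneracy relative to the initial error. Corollary 5.3 shows that the worst-case identification time of the best admissible sequence is essentially the smaller of $2^{\Theta(m)}$ and $\log(1/\rho)/\log(1/\epsilon)$. An exponential delay therefore requires a doubly exponentially small margin. Our lower bound is exponential in the dimensions of the problem; we make no such claim in terms of the number of digits in the data.

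The constraints in Theorem 5.1 are linearly dependent. Section 6 removes this feature for descent methods with step lengths in a prescribed compact interval of positive numbers. This covers the algorithm of Burke, Moré and Toraldo once its constants, its initial radius and a bound on the model curvature are fixed.

The closest earlier lower bounds concern methods that update the working set one element at a time. De Loera, Haddock and Rademacher (2020) and Disser and Mosis (2026) give exponential examples for Wolfe's method with specific insertion rules, and the latter also treat the Lawson–Hanson algorithm. Disser and Mosis (2025) and Bach, Disser, Huiberts and Mosis (2025) obtain bounds that hold for all pivot rules, but their problems are nonconvex. These methods do not project into $\Omega$. To our knowledge, (1.4) is the first exponential bound that allows exact projections with arbitrary step lengths and has a strongly convex objective with condition number near one. Upper bounds logarithmic in a margin of nondegeneracy are known for proximal gradient methods; see Nutini, Schmidt and Hare (2019).

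Several of our tools are borrowed. Section 4 uses the reflection technique of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), together with the description of convex hulls of unions by Balas (1998). Bach et al. (2025) also confine an algorithm to a path by lifting a polygon inscribed in a parabola. Doubly exponential scales were used to exclude strongly polynomial bounds for interior point methods by Allamigeon, Benchimol, Gaubert and Joswig (2018). The new ingredients are the path of Section 3 and its invariance under all step lengths.

## 2. Cauchy points

Gradients and projections are taken with respect to the inner product $\langle\cdot,\cdot\rangle$. For $x\in\Omega$ and $\alpha>0$ let $x^C=P(x-\alpha\nabla f(x))$. The vector $x-\alpha\nabla f(x)-x^C$ lies in the normal cone $N(x^C)$, and it exposes the face

$$F(x,\alpha)=\{z\in\Omega:\langle x-\alpha\nabla f(x)-x^C,\ z-x^C\rangle=0\}.\tag{2.1}$$

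Equivalently, $F(x,\alpha)$ is the set of minimizers over $\Omega$ of the linear function

$$z\mapsto\langle\nabla f(x)+(x^C-x)/\alpha,\ z\rangle.\tag{2.2}$$

**Definition.** A sequence $\{x_k\}$ in $\Omega$ is *admissible* if for each $k$ either $x_{k+1}=x_k$, or $x_{k+1}\in F(x_k,\alpha_k)$ for some $\alpha_k>0$.

**Lemma 2.1.** *If $x_k+s_k\in\Omega$ satisfies (1.2) and $x_{k+1}\in\{x_k,x_k+s_k\}$ for all $k$, then $\{x_k\}$ is admissible.*

**Proof.** Each vector in $N(x_k^C)$ is a combination of the $c_j$ with $j\in\mathcal A(x_k^C)$. By (1.2), these $c_j$ are orthogonal to $x_k+s_k-x_k^C$. $\square$

Admissible sequences also include the gradient projection iterates studied by Calamai and Moré (1987).

A stationary point $x^*$ is *nondegenerate* if $-\nabla f(x^*)\in\operatorname{ri}N(x^*)$. This holds when there are multipliers that are positive on all active constraints. Let $F^*$ be the face with $x^*\in\operatorname{ri}F^*$. We use the identity

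$$\operatorname{int}(F^*+N(x^*))=\operatorname{ri}F^*+\operatorname{ri}N(x^*)\tag{2.3}$$

of Burke and Moré (1988); see also Burke, Moré and Toraldo (1990, Theorem 2.3).

Given a starting point $x_0\ne x^*$ and $\rho>0$, we say that the problem has *margin at least $\rho$* if $F^*+N(x^*)$ contains the ball of radius $\rho\|x_0-x^*\|$ about $x^*-\nabla f(x^*)$. By (2.3), $x^*$ is nondegenerate exactly when there is a positive margin.

We also need the error bound of Hoffman (1952).

**Lemma 2.2.** *Consider a consistent finite system of linear equations and inequalities. The distance from any point to the solution set is at most a constant times the largest violation at that point. The constant depends on the coefficient matrix and the norm, but not on the right-hand side.* $\square$

## 3. An invariant path

Fix $\epsilon\in(0,\frac12]$ and an integer $N\ge1$, and set

$$\nu=\epsilon/6\le\tfrac1{12},\qquad\lambda=\nu/40\le\tfrac1{480}.$$

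Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, with subscripts read modulo 3. Write $u\cdot v$ for the usual dot product and $S(u)$ for the sum of the components of $u$. Define

$$[u,v]_\pm=u\cdot v\pm\nu S(u)S(v),\qquad |u|_+=[u,u]_+^{1/2}.$$

The form $[\cdot,\cdot]_+$ will supply the inner product, and $[\cdot,\cdot]_-$ the Hessian. Note that

$$S(u)^2\le3|u|_+^2.\tag{3.1}$$

Let $\Pi\subset\mathbb R^3\times\mathbb R$ be the convex hull of the points

$$V_j=(v_j,\lambda^{2j}),\qquad v_j=\lambda^je_j,\qquad 0\le j\le N,$$

and let $E_j$ be the segment from $V_j$ to $V_{j+1}$, for $0\le j<N$.

The next lemma describes Cauchy steps for the objective $\frac12[u,u]_-+h$, $(u,h)\in\Pi$, when distances ignore the coordinate $h$. The opposite signs in the two forms are essential. They make the gradient and the displacement attract the next vertex with the same sign, so that no value of $\alpha$ cancels the attraction.

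**Lemma 3.1.** *Let $U=(u,h_U)\in E_k$ and $\alpha>0$. There are an index $i\in\{k,k+1\}$ with $i<N$ and a point $Y=(y,h_Y)\in E_i$ such that the linear function*

$$\ell(v,h)=[u,v]_-+\frac1\alpha[y-u,v]_++h$$

*has the following properties.*

(a) *$Y$ minimizes $\ell$ over $\Pi$.*

(b) *$\ell(V_j)\ge\ell(Y)+\lambda^{2k+4}$ for $j\notin\{i,i+1\}$.*

*Moreover, $\|U-Y\|_\infty\le5\alpha$, and $i=k$ if $U=V_k$.*

**Proof.** We find $Y$ in the form

$$Y=U-\alpha\tau(V_k-V_{k+1})-\alpha\tau'(V_{k+1}-V_{k+2}),\qquad 0\le\tau\le2,\quad 0\le\tau'\le3,\tag{3.2}$$

where the last term is absent if $k+1=N$. All components of the $V_j$ lie in $[0,1]$, so (3.2) gives $\|U-Y\|_\infty\le5\alpha$.

The scaling $(v,h)\mapsto(\lambda^{-k}v,\lambda^{-2k}h)$, applied to all points, multiplies the values of $\ell$ by $\lambda^{-2k}$. After this scaling and a cyclic permutation of coordinates, we may shift the indices so that $k=0$. Negative indices may now occur, and the gap required in (b) is $\lambda^4$.

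Write $U=aV_0+(1-a)V_1$ with $a\in[0,1]$. For any $\tau,\tau'\ge0$ in (3.2), set

$$w=(u-y)/\alpha=\tau(e_0-\lambda e_1)+\tau'(\lambda e_1-\lambda^2e_2)$$

and

$$M=S(u)+S(w)=a+\lambda(1-a)+(1-\lambda)(\tau+\lambda\tau')\ \ge\ \lambda .$$

The values $\ell_j=\ell(V_j)$ are

$$\ell_j=\lambda^j(p_j-\nu M)+\lambda^{2j},$$

where $p=u-w$ has components, indexed modulo 3,

$$p_0=a-\tau,\qquad p_1=\lambda(1-a+\tau-\tau'),\qquad p_2=\lambda^2\tau'.$$

Each $|p_j|$ is at most $M/(1-\lambda)$, and hence

$$\ell_j\ge\lambda^j(\lambda^j-2M)\quad\text{for all } j.\tag{3.3}$$

Since $\nu=40\lambda$, we also have

$$\begin{aligned}
\ell_0&=1+a-\tau-\nu M,\\
\ell_1&=\lambda^2(2-a+\tau-\tau')-40\lambda^2M,\\
\ell_2&=\lambda^4(1+\tau')-40\lambda^3M.
\end{aligned}\tag{3.4}$$

First take $\tau'=0$. Then

$$\ell_0-\ell_1=1+a-\lambda^2(2-a)-(1+\lambda^2)\tau-\nu(1-\lambda)M$$

is a decreasing affine function of $\tau$. It is positive at $\tau=\frac12$, where $M\le\frac32$, and negative at $\tau=2$. Let $\tau_0\in(\frac12,2)$ be its zero, and fix

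$$\tau=\min\{\tau_0,\ a/\alpha\}.$$

Let $M_0$ be the value of $M$ for this $\tau$ and $\tau'=0$. Then $M_0\le3$.

*Case 1: $M_0\ge\frac15$, or $V_1$ is the last vertex.* Keep $\tau'=0$ and take $i=0$. Since $\alpha\tau\le a$, we have $Y\in E_0$. Also $\ell_0\ge\ell_1$, with equality unless $Y=V_1$. Therefore

$$\ell(Y)=\ell_1\le4\lambda^2-40\lambda^2M.$$

If $j<0$, then (3.3) gives $\ell_j\ge1\ge\ell_1+\lambda^4$. If there is an index $j\ge2$, then $M\ge\frac15$, and (3.3) gives

$$\ell_j-\ell_1\ge\lambda^2(38M-4)\ge3\lambda^2.$$

This proves (a) and (b). If $U=V_0$ then $M_0\ge1$, so this case applies.

*Case 2: $M_0<\frac15$ and $V_2$ exists.* Now $\tau\le M_0/(1-\lambda)<\frac14<\tau_0$. Thus $\alpha\tau=a$, and

$$Y=V_1-\alpha\tau'(V_1-V_2).$$

By (3.4), $\ell_1-\ell_2$ is a decreasing affine function of $\tau'$ which is negative at $\tau'=3$. Choose $\tau'$ as the point of $[0,1/\alpha]$ nearest to its zero, and take $i=1$. Then $\tau'\le3$ and $Y\in E_1$. If $\ell_1<\ell_2$ then $Y=V_1$, and if $\ell_1>\ell_2$ then $Y=V_2$. Since $M\ge\lambda$, it follows that

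$$\ell(Y)=\min\{\ell_1,\ell_2\}\le4\lambda^4-40\lambda^3M\le-36\lambda^3M.$$

We have $M\le M_0+3\lambda\le\frac14$, so (3.3) gives $\ell_j\ge\frac12$ for $j\le0$. For $j\ge3$ it gives

$$\ell_j-\ell(Y)\ge34\lambda^3M\ge34\lambda^4.$$

This proves (a) and (b) in the remaining case. $\square$

## 4. Reducing the number of constraints

From now on $N=3\cdot2^q-1$ with $q\ge1$. The points $V_j$ lie on three parabolas, in geometric progression along each. In homogeneous coordinates, one reflection doubles the length of such a progression at the cost of two inequalities.

**Lemma 4.1.** *There are a polytope $\Omega\subset\mathbb R^{3q+2}$, defined by $6q$ inequalities, and an affine map $\pi(x)=(u(x),h(x))$ with $\pi(\Omega)=\Pi$. Some point satisfies all the inequalities strictly. The origin lies in $\Omega$, $\pi(0)=V_N$, and no other $x\in\Omega$ has $u(x)=v_N$.*

**Proof.** Let $r=\lambda^3$ and $R_i=r^{2^i-1}$. Define linear functions of $(t,\xi_1,\dots,\xi_q)$ by

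$$a_0=b_0=t,\qquad a_i=a_{i-1}+\xi_i/R_i,\qquad b_i=b_{i-1}-\xi_i,$$

and let $C\subset\mathbb R^{q+1}$ be the cone

$$0\le\xi_i\le b_{i-1}-R_ia_{i-1},\qquad i=1,\dots,q.\tag{4.1}$$

The first pair of inequalities gives $t\ge0$. Consequently $a_i\ge t$, $b_i\le t$ and $0\le\xi_i\le t$ on $C$.

Let $K_i$ be the cone generated by the vectors $g_j=(r^{-j},1,r^j)$ with $0\le j<2^i$. We claim that, subject to $t\ge0$ and the first $i$ pairs in (4.1), the vector $(a_i,t,b_i)$ ranges over $K_i$. This is clear for $i=0$.

For the induction step, note that the linear map

$$(a,t,b)\mapsto(b/R_i,\ t,\ R_ia)$$

sends $g_j$ to $g_{2^i-1-j}$, and that $b-R_ia$ is positive on the generators of $K_{i-1}$. The $i$th pair in (4.1) says precisely that $(a_i,t,b_i)$ lies on the segment between $(a_{i-1},t,b_{i-1})$ and its image under this map. The range of $(a_i,t,b_i)$ is therefore a convex cone which lies in $K_i$ and contains its generators. This proves the claim.

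Take three copies of $C$, marked by superscripts $s=0,1,2$. Let $\Omega$ be the intersection of their product with the hyperplane

$$a_q^{(0)}+a_q^{(1)}+a_q^{(2)}=1.$$

This hyperplane has dimension $3q+2$, and $\Omega$ is bounded because all its coordinates lie in $[0,1]$. Define

$$u=\sum_{s=0}^2\lambda^st^{(s)}e_s,\qquad h=\sum_{s=0}^2\lambda^{2s}b_q^{(s)}.$$

The generator $r^jg_j=(1,r^j,r^{2j})$ in copy $s$ corresponds to $V_{3j+s}$. The equation of the hyperplane says that the coefficients of these generators sum to one. Hence $\pi(\Omega)=\Pi$. To satisfy (4.1) strictly, take $t>0$ in each copy, choose each $\xi_i$ at the midpoint of its interval, and rescale.

Suppose that $u=v_N$. Since $S(v_j)>S(v_N)$ for $j<N$, all the weight is on $V_N$. Thus copies 0 and 1 vanish, and in copy 2 we have $t=R_q$ and $b_q=R_qt$. On the other hand, (4.1) gives

$$b_q\ge R_qa_{q-1}\ge R_qt.$$

Equality forces $\xi_1=\dots=\xi_{q-1}=0$ and $\xi_q=(1-R_q)t$. The point is therefore unique. We identify the hyperplane with $\mathbb R^{3q+2}$ so that this point is the origin. $\square$

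Write $u(x)=v_N+Lx$ with $L$ linear, and let $|x|^2=x\cdot x$. For $\eta\in(0,1]$ define an inner product and an objective by

$$\langle x,z\rangle=[Lx,Lz]_++\eta^2\,x\cdot z,\qquad f(x)=\tfrac12[u(x),u(x)]_-+h(x)+\tfrac12\eta^2|x|^2.\tag{4.2}$$

In an orthonormal basis this is a problem of the form (1.1) with the Euclidean inner product. Its Hessian satisfies

$$\langle d,\nabla^2f\,d\rangle=\|d\|^2-2\nu S(Ld)^2.$$

By (3.1), the subtracted term is at most $6\nu\|d\|^2=\epsilon\|d\|^2$. Thus (1.3) holds, and $I-\nabla^2f$ has rank one.

We now transfer Lemma 3.1 to this problem. The estimate must be uniform in $\alpha$, including very small and very large values.

**Lemma 4.2.** *For all sufficiently small $\eta>0$ the following holds. If $x\in\Omega$, $\pi(x)\in E_k$ and $\alpha>0$, then*

$$\pi(F(x,\alpha))\subset E_i$$

*for some $i\in\{k,k+1\}$ with $i<N$. If $\pi(x)=V_k$, then one can take $i=k$.*

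**Proof.** The constants $C_1,C_2,C_3$ below do not depend on $x$, $k$, $\alpha$ or $\eta$. Let $i$, $Y=(y,h_Y)$ and $\ell$ be given by Lemma 3.1 for $U=\pi(x)$. Since $\|U-Y\|_\infty\le5\alpha$, Lemma 2.2 provides $\bar x\in\Omega$ with

$$\pi(\bar x)=Y,\qquad|\bar x-x|\le C_1\alpha.$$

Set

$$p=\frac{u(x^C)-y}{\alpha},\qquad d=x+\frac{x^C-x}{\alpha},\qquad\bar d=x+\frac{\bar x-x}{\alpha}.$$

Since $\Omega$ is bounded, $|\bar d|\le C_2$. By (4.2), the function (2.2) differs by a constant from

$$\ell_\eta(z)=\ell(\pi(z))+[p,Lz]_++\eta^2\,d\cdot z.$$

We have $\ell_\eta(x^C)\le\ell_\eta(\bar x)$ because $x^C\in F(x,\alpha)$. We also have $\ell(\pi(x^C))\ge\ell(\pi(\bar x))$ by Lemma 3.1(a). Subtract these inequalities and use

$$L(x^C-\bar x)=\alpha p,\qquad x^C-\bar x=\alpha(d-\bar d).$$

After division by $\alpha$ we obtain

$$|p|_+^2+\eta^2\,d\cdot(d-\bar d)\le0.$$

It follows that $|d|\le C_2$ and $|p|_+\le C_2\eta$. Therefore

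$$|\ell_\eta(z)-\ell(\pi(z))|\le C_3\eta,\qquad z\in\Omega.\tag{4.3}$$

For each vertex $z$ of $\Omega$, fix a representation of $\pi(z)$ as a convex combination of the $V_j$. Let $\theta>0$ be the smallest positive weight in these finitely many representations. If $z$ is a vertex with $\pi(z)\notin E_i$, then Lemma 3.1 gives

$$\ell(\pi(z))\ge\ell(Y)+\theta\lambda^{2N+2}.$$

Choose $\eta$ so that $2C_3\eta<\theta\lambda^{2N+2}$. Then (4.3) gives $\ell_\eta(z)>\ell_\eta(\bar x)$, so $z\notin F(x,\alpha)$. Hence $\pi$ maps every vertex of the face $F(x,\alpha)$ into $E_i$, and the result follows by convexity. $\square$

## 5. Identification of constraints and rates of convergence

It remains to locate the solution, estimate its margin, and count the edges that precede it.

**Theorem 5.1.** *Let $\epsilon\in(0,\frac12]$, and let $q\ge1$ and $1\le K<3\cdot2^q$ be integers. There are a polytope $\Omega\subset\mathbb R^{3q+2}$ defined by $6q$ inequalities, a quadratic $f$ satisfying (1.3), and a point $x_0\in\Omega$ with the following properties.*

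(a) *The minimizer $x^*$ is a vertex of $\Omega$ and a nondegenerate stationary point. The margin is at least $(\epsilon/240)^K$.*

(b) *Every admissible sequence that starts at $x_0$ satisfies (1.4).*

**Proof.** We use the problem (4.2), and recall that $\lambda=\epsilon/240$. Let $J=N-K$ and choose $x_0\in\Omega$ with $\pi(x_0)=V_J$. By Lemma 4.1, $Lz\ne0$ for every nonzero $z\in\Omega$. We can therefore fix $\eta$ so small that Lemma 4.2 applies and

$$\|z\|\le2|Lz|_+\quad\text{if } z=x_0 \text{ or } z \text{ is a vertex of }\Omega.\tag{5.1}$$

For $j<N$ we have $|v_j-v_N|_+\le2\lambda^j$. In particular,

$$\|x_0\|\le4\lambda^J.\tag{5.2}$$

To prove (a), let $\phi_j=[v_N,v_j]_-+\lambda^{2j}$. Then $\phi_N\le2\lambda^{2N}$ and $\phi_j\ge\lambda^{2j}-\nu\lambda^{j+N}$. Hence, for $j<N$,

$$\phi_j-\phi_N\ge\tfrac12\lambda^{2j}\ge\tfrac14\lambda^{N-1}|v_j-v_N|_+\ge8\lambda^N|v_j-v_N|_+.$$

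If $z\in\Omega$ and $\pi(z)=\sum_j\theta_jV_j$ is a convex combination, then

$$\langle\nabla f(0),z\rangle=\sum_j\theta_j(\phi_j-\phi_N)\ge8\lambda^N|Lz|_+.$$

Applying (5.1) at the vertices, and then using the convexity of the norm, we obtain

$$\langle\nabla f(0),z\rangle\ge4\lambda^N\|z\|,\qquad z\in\Omega.\tag{5.3}$$

Thus $x^*=0$ is the minimizer and is a vertex. Moreover, $N(x^*)$ contains the ball of radius $4\lambda^N$ about $-\nabla f(x^*)$. By (5.2), the margin is at least $\lambda^{N-J}=\lambda^K$.

Now let $\{x_k\}$ be admissible. Lemma 4.2 and induction show that

$$\pi(x_k)\in E_J\cup\dots\cup E_{J+k-1},\qquad1\le k\le K.$$

Hence $S(u(x_k))\ge\lambda^{J+k}$ for $0\le k\le K$. If $k<K$, then (3.1) and (5.2) give

$$\|x_k\|\ge|Lx_k|_+\ge\frac{\lambda^{J+k}-\lambda^N}{\sqrt3}\ge\tfrac12\lambda^{J+k}\ge\tfrac18\lambda^k\|x_0\|.$$

In particular $x_k\ne x^*$. A vertex is determined by its active set, so $\mathcal A(x_k)\ne\mathcal A(x^*)$. $\square$

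The delay is caused by the restriction on the step. If (1.2) is dropped and the radius is large, the global solution of the Newton subproblem reaches $x^*$ in one iteration.

To assess the sharpness of Theorem 5.1, consider the admissible iteration

$$x_k^C=P(x_k-\nabla f(x_k)),\qquad x_{k+1}=\arg\min\{f(x):x\in\Omega,\ \mathcal A(x_k^C)\subset\mathcal A(x)\}.\tag{5.4}$$

One of our estimates involves the geometry of the constraints. Scale the $c_j$ to unit length, and let $\chi\ge1$ be a constant for which Lemma 2.2 holds for all systems of the form

$$\langle c_j,d\rangle=0,\quad j\in\mathcal I,\qquad\langle c_j,d\rangle\le0,\quad j\in\mathcal J.\tag{5.5}$$

The first two estimates below follow standard lines. The third adapts a proximity argument that goes back to Tardos (1986), and that Fujishige, Kitahara and Végh (2023) use for nonnegative least squares.

**Theorem 5.2.** *Let $f$ be a quadratic satisfying (1.3) with $0<\epsilon<\frac13$, and let $x_0\in\Omega$. Iteration (5.4) reaches $x^*$ after $T$ steps, where*

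(a) $T\le2^m$;

(b) *$T\le1+\lceil\log(1/\rho)/\log(1/(3\epsilon))\rceil$ if the margin is at least $\rho\in(0,1]$;*

(c) $T\le1+m\lceil\log(2\chi)/\log(1/(3\epsilon))\rceil$.

**Proof.** Let $r_k=\|x_k-x^*\|$. The map $G(x)=x-\nabla f(x)$ has Lipschitz constant $\epsilon$, and $x^*=P(G(x^*))$. Thus $\|x_k^C-x^*\|\le\epsilon r_k$.

The points $x_k^C$ and $x_{k+1}$ are the projections of $G(x_k)$ and $G(x_{k+1})$ into the face that appears in (5.4). Hence $\|x_{k+1}-x_k^C\|\le\epsilon(r_k+r_{k+1})$, and

$$r_{k+1}\le\frac{2\epsilon}{1-\epsilon}\,r_k\le3\epsilon\,r_k.\tag{5.6}$$

For $k\ge1$, the point $x_k$ minimizes $f$ on the affine set defined by its active constraints. It is therefore determined by $\mathcal A(x_k)$. By (5.6), no iterate is repeated before $x^*$ is reached. This proves (a).

If $(3\epsilon)^k\le\rho$, then $\|G(x_k)-G(x^*)\|<\rho r_0$. By (2.3) we have $x_k^C\in\operatorname{ri}F^*$, and thus $x_{k+1}=x^*$. This proves (b).

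For (c), let $k\ge1$ and $d_0=x^*-x_k\ne0$. Consider (5.5) with $\mathcal I=\mathcal A(x_k)$ and $\mathcal J=\mathcal A(x^*)$. The vector $d_0$ satisfies the inequalities. Its largest violation $\sigma$ is the largest slack at $x^*$ of a constraint in $\mathcal A(x_k)$, or zero if that set is empty. Choose a solution $d$ with $\|d-d_0\|\le\chi\sigma$.

We have $\langle\nabla f(x_k),d\rangle=0$ and $\langle\nabla f(x^*),d\rangle\le0$, so $\langle\nabla^2f\,d_0,d\rangle\le0$. Consequently

$$(1-\epsilon)r_k^2\le\langle\nabla^2f\,d_0,\ d_0-d\rangle\le r_k\chi\sigma.$$

Some constraint that is active at $x_k$ therefore has slack greater than $r_k/(2\chi)$ at $x^*$. Let $l=\lceil\log(2\chi)/\log(1/(3\epsilon))\rceil$. By (5.6), this constraint is inactive at all iterates from $x_{k+l}$ on. If $x_{1+ml}\ne x^*$, the indices $k=1,1+l,\dots,1+ml$ would give $m+1$ distinct constraints, which is impossible. $\square$

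For a given problem and starting point, consider the least $k$ for which some admissible sequence has $\mathcal A(x_k)=\mathcal A(x^*)$. Let $T(m,\epsilon,\rho)$ be the supremum of this number over all quadratics satisfying (1.3), all polyhedra with at most $m$ constraints in any dimension, and all starting points with margin at least $\rho$.

**Corollary 5.3.** *If $m\ge6$, $0<\epsilon<\frac13$ and $0<\rho\le1$, then*

$$\min\left\{3\cdot2^{\lfloor m/6\rfloor}-1,\ \left\lfloor\frac{\log(1/\rho)}{\log(240/\epsilon)}\right\rfloor\right\}\le T(m,\epsilon,\rho)\le\min\left\{2^m,\ 1+\left\lceil\frac{\log(1/\rho)}{\log(1/(3\epsilon))}\right\rceil\right\}.$$

**Proof.** The upper bound follows from Theorem 5.2. If the left side is positive, apply Theorem 5.1 with that value of $K$ and with $q=\lfloor m/6\rfloor$. $\square$

The ratio of the two denominators tends to one as $\epsilon\to0$, so the leading constant in the dependence on $\rho$ is exact in this limit. We do not determine the best constant in the exponent of $2^{\Theta(m)}$.

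## 6. Linearly independent constraints

For bound constraints and the Euclidean inner product one can take $\chi=\sqrt n$. Theorem 5.2(c) then gives $O(n\log(2n))$ iterations for fixed $\epsilon<\frac13$. We now show that linear independence of the constraint normals does not suffice for a bound of this kind.

Let $\Omega$, $f$, $x_0$ and $K$ be as in Theorem 5.1. For $\omega\in(0,1]$ define

$$\Omega_\omega=\{(x,s)\in\mathbb R^n\times\mathbb R^m:\langle c_j,x\rangle+\omega s_j\ge\delta_j,\ j=1,\dots,m\},$$

with the product inner product. This set has $6q$ linearly independent constraint normals in a space of dimension $9q+2$.

Let $w_\omega^*$ minimize $f(x)+\frac12|s|^2$ over $\Omega_\omega$, and set

$$f_\omega(x,s)=f(x)+\tfrac12|s|^2+\omega\sum_{j\in\mathcal A(w_\omega^*)}\bigl(\langle c_j,x\rangle+\omega s_j\bigr).$$

The last term raises each active multiplier by $\omega$. Hence $w_\omega^*$ also minimizes $f_\omega$ over $\Omega_\omega$, and it is nondegenerate. The quadratic $f_\omega$ satisfies (1.3).

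**Theorem 6.1.** *Let $0<\alpha_-\le\alpha_+<\infty$. For all sufficiently small $\omega>0$ the following holds. Let $\{w_k\}$ be an admissible sequence for $f_\omega$ on $\Omega_\omega$ with $w_0=(x_0,0)$. Suppose that $\alpha_k\in[\alpha_-,\alpha_+]$ and $f_\omega(w_k)\le f_\omega(w_0)$ for $k<K$. Then*

$$\mathcal A(w_k)\ne\mathcal A(w_\omega^*),\qquad\|w_k-w_\omega^*\|\ge\tfrac19\left(\frac{\epsilon}{240}\right)^k\|w_0-w_\omega^*\|,\qquad0\le k<K.$$

**Proof.** As $\omega\to0$, every limit of points of $\Omega_\omega$ lies in $\Omega\times\mathbb R^m$. Conversely, a point of $\Omega\times\mathbb R^m$ that satisfies all the inequalities strictly belongs to $\Omega_\omega$ for small $\omega$. Such points are dense in $\Omega\times\mathbb R^m$ by Lemma 4.1.

It follows that, for a convergent family of quadratics with a fixed positive definite Hessian, the minimizers over $\Omega_\omega$ converge to the minimizer of the limit over $\Omega\times\mathbb R^m$. In particular $w_\omega^*\to(x^*,0)$, and the projections of a convergent family of points converge to the projection of the limit.

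Suppose that the conclusion fails along a sequence $\omega\to0$. We may assume that it always fails at the same index $k<K$. The level sets $\{w:f_\omega(w)\le f_\omega(w_0)\}$ are uniformly bounded. After passing to a subsequence, we may therefore assume that

$$w_i\to(\bar x_i,\bar s_i),\qquad\alpha_i\to\bar\alpha_i>0,\qquad 0\le i\le k,$$

and that for each $i<k$ the same alternative in the definition of admissibility holds throughout.

The Cauchy points then converge to

$$\bigl(P(\bar x_i-\bar\alpha_i\nabla f(\bar x_i)),\ (1-\bar\alpha_i)\bar s_i\bigr).$$

Thus the $s$-component of the normal vector in (2.1) tends to zero. Taking limits in (2.1) shows that $\bar x_0,\dots,\bar x_k$ is the beginning of an admissible sequence for $f$ on $\Omega$, with $\bar x_0=x_0$.

Theorem 5.1 gives $\|\bar x_k-x^*\|\ge\frac18\lambda^k\|x_0-x^*\|$. The asserted error bound therefore holds for small $\omega$, and the failure must be that $\mathcal A(w_k)=\mathcal A(w_\omega^*)$. In that case

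$$\langle\nabla f_\omega(w_\omega^*),\ w_k-w_\omega^*\rangle=0.$$

In the limit, $\langle\nabla f(x^*),\bar x_k-x^*\rangle=0$. By (5.3) this forces $\bar x_k=x^*$, a contradiction. $\square$

We check that Theorem 6.1 applies to the algorithm in Section 3 of Burke, Moré and Toraldo (1990), using their notation for its constants. That algorithm is monotone, its radii satisfy $\Delta_{k+1}\ge\sigma_1\Delta_k$ with $\sigma_1\in(0,1)$, and its Cauchy point uses the step length $\min\{\alpha_k,\gamma_3\}$. Either $\alpha_k\ge\gamma_1$ or $\alpha_k\ge\gamma_2\bar\alpha_k$. In the latter case the gradient projection step $d$ with parameter $\bar\alpha_k$ satisfies

$$\|d\|\ge\mu_1\Delta_k\qquad\text{or}\qquad\psi_k(d)\ge(1-\mu_0)\langle g,d\rangle,$$

where $g$ is the current gradient and $\psi_k$ is the model.

Fix these constants and $\Delta_0$. Fix also a number $\beta$ such that the first $K$ models satisfy $|\psi_k(d)-\langle g,d\rangle|\le\beta\|d\|^2$ for $\|d\|\le\mu_1\Delta_k$. Let $\Gamma$ bound $\|\nabla f_\omega\|$ on the level sets above, uniformly in $\omega$. At a nonstationary iterate we have

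$$0<\|d\|\le\bar\alpha_k\Gamma,\qquad-\langle g,d\rangle\ge\|d\|^2/\bar\alpha_k.$$

Therefore

$$\bar\alpha_k\ge\min\left\{\frac{\mu_1\sigma_1^K\Delta_0}{\Gamma},\ \frac{\mu_0}{\beta}\right\},\qquad k<K.$$

The Cauchy step lengths thus lie in a compact interval of positive numbers that does not depend on $\omega$, as Theorem 6.1 requires.

Finally, take $x$ and the $m$ constraint slacks as coordinates. Then $\Omega_\omega$ becomes $\mathbb R^n\times\mathbb R^m_+$, and the inner product becomes a preconditioner $B$ with

$$(1-\epsilon)B\preceq\nabla^2f_\omega\preceq B.$$

Under the assumptions of Theorem 6.1, identification can therefore take exponentially many iterations for bound constraints as well, when gradients and projections are computed with an almost exact preconditioner.
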